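# A short proof of minimum-norm convergence for the inertial subgradient extragradient methods of Tan and Li

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Li proved that four inertial subgradient extragradient methods converge strongly to the minimum-norm solution of a solvable variational inequality in a real Hilbert space. The operator is pseudomonotone, sequentially weakly continuous on the feasible set, and either Lipschitz continuous (adaptive steps) or uniformly continuous (Armijo steps). We give a short self-contained proof of these theorems under their parameter conditions. The proof shows that a failure of convergence would produce a solution of less than minimal norm. It needs no preliminary bound on the iterates, no subsequence lemma of Maingé or Saejung–Yotkaew type, and no convexity of the solution set. Pseudomonotonicity is required only on the feasible set.

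2020 *Mathematics Subject Classification.* 47J20, 47J25.

*Key words and phrases.* Variational inequality, pseudomonotone mapping, subgradient extragradient method, Halpern iteration, minimum-norm solution.

## 1. Introduction and preliminaries

In what follows, $\mathcal H$ is a real Hilbert space and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $y\in K$,

$$y=P_K(w)\iff\langle w-y,x-y\rangle\le0\quad\forall x\in K.\tag{1.1}$$

We call an operator $Q:\mathcal H\to\mathcal H$

1. *pseudomonotone on $\mathcal C$* if $\langle Qx,y-x\rangle\ge0$ implies $\langle Qy,y-x\rangle\ge0$ whenever $x,y\in\mathcal C$;
2. *sequentially weakly continuous on $\mathcal C$* if $y_k\in\mathcal C$ and $y_k\rightharpoonup z$ imply $Qy_k\rightharpoonup Qz$.

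We consider the problem

$$\text{find }z\in\mathcal C\text{ with }\langle Qz,x-z\rangle\ge0\quad\forall x\in\mathcal C,\tag{VIP}$$

and write $\mathcal S$ for its solution set. By (1.1), for any $\lambda>0$ we have $z\in\mathcal S$ if and only if $z=P_{\mathcal C}(z-\lambda Qz)$.

Korpelevich's method [9] for (VIP) projects onto $\mathcal C$ twice per step. Censor, Gibali and Reich [6] replaced the second projection by one onto a half-space. Tan and Li [16] combined this with inertia, a Halpern-type [8] pull towards the origin, and different step sizes in the two projections. Their main result [16, Theorem 2.5] and its three variants [16, Theorems 2.9, 2.15, 2.16] assert strong convergence to the solution of least norm.

Apart from a one-step estimate, proofs of such theorems have two substantial parts. The first shows that weak limits of approximate solutions are solutions, a fact that [16] quotes from [17] and [5]. The usual argument (see Vuong [18] and Boţ, Csetnek and Vuong [4, Theorem 2.1]) sets aside the case $Qz=0$ and builds a subsequence adapted to tolerances $\varepsilon_k\downarrow0$. It then shifts the test point by $\varepsilon_kQy_k/\|Qy_k\|^2$ and concludes through the dual variational inequality. The shifted point can leave $\mathcal C$, so pseudomonotonicity is assumed on all of $\mathcal H$. A different argument [14, Lemma 4.1] rests on a separate hypothesis about the convergence of $\langle Qy_k,y_k\rangle$. Lemma 2.1 below uses one fixed point of a segment in $\mathcal C$ and adds two inequalities.

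The second part deals with the fact that the distance to the limit need not decrease. One usually proves that the iterates are bounded and describes the limit as a projection onto the convex set $\mathcal S$. One then applies a lemma on non-monotone real sequences, due to Maingé [11] or to Saejung and Yotkaew [13]. An abstract treatment is given in [1], and a recent scalar lemma serving the same purpose is [3, Lemma 3.1]. We replace this whole part by the following lemma. The sources of its ingredients are recorded in Remark 2.9.

**Lemma 1.1.** *Let $S$ be any subset of $\mathcal H$ that has a point $x^\dagger$ of least norm. Let $\theta_n\in(0,1)$ satisfy $\theta_n\to0$ and $\sum\theta_n=\infty$. Let $x_n,u_n\in\mathcal H$ with $u_n\to0$, and put $v_n=(1-\theta_n)x_n+\theta_nu_n$. Suppose that there are numbers $r_n\ge0$ such that*

(a) *$\|x_{n+1}-x^\dagger\|^2\le\|v_n-x^\dagger\|^2-r_n$ for all large $n$;*

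(b) *if $v_{n_k}\rightharpoonup z$ and $r_{n_k}\to0$ along a subsequence, then $z\in S$.*

*Then $x_n\to x^\dagger$.*

*Proof.* We have the identity

$$\|v_n-x^\dagger\|^2=(1-\theta_n)\|x_n-x^\dagger\|^2+\theta_n\|u_n-x^\dagger\|^2-\theta_n(1-\theta_n)\|x_n-u_n\|^2.$$

Since $v_n-u_n=(1-\theta_n)(x_n-u_n)$, the subtracted term is at least $\theta_n\|v_n-u_n\|^2$. So (a) gives, for large $n$,

$$\|x_{n+1}-x^\dagger\|^2\le(1-\theta_n)\|x_n-x^\dagger\|^2+\theta_ns_n,\qquad s_n:=\|u_n-x^\dagger\|^2-\|v_n-u_n\|^2-\frac{r_n}{\theta_n}.\tag{1.2}$$

Fix $\delta>0$, and suppose that $s_n>\delta$ along a subsequence. Along it,

$$\|v_n-u_n\|^2+\frac{r_n}{\theta_n}<\|u_n-x^\dagger\|^2-\delta\longrightarrow\|x^\dagger\|^2-\delta,$$

so $v_n$ is bounded and $r_n\to0$. A weak cluster point $z$ of this subsequence lies in $S$ by (b). Weak lower semicontinuity of the norm gives $\|z\|^2\le\|x^\dagger\|^2-\delta$, contrary to the choice of $x^\dagger$.

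Hence $s_n\le\delta$ eventually. By (1.2), the numbers $\alpha_n=\|x_n-x^\dagger\|^2-\delta$ satisfy $\alpha_{n+1}\le(1-\theta_n)\alpha_n$ from some index $N$ on. Thus $\alpha_{n+1}\le\alpha_N\prod_{j=N}^n(1-\theta_j)\to0$, and $\limsup\|x_n-x^\dagger\|^2\le\delta$. As $\delta$ was arbitrary, $x_n\to x^\dagger$. □

## 2. Main results

The four algorithms below are those of [16]. We leave out their stopping test ($v_n=d_n$ or $Qd_n=0$), which the proofs do not use. Every infinite sequence produced by the original algorithms is therefore covered.

### 2.1. Lipschitz continuous operators

The hypotheses are those of [16], except that pseudomonotonicity is imposed only on $\mathcal C$.

- **(C1)** $\mathcal C$ is closed and convex, and $\mathcal S\ne\emptyset$.
- **(C2)** $Q$ is pseudomonotone and sequentially weakly continuous on $\mathcal C$, and $L$-Lipschitz continuous on $\mathcal H$.
- **(C3)** $\theta_n\in(0,1)$ and $\epsilon_n>0$ satisfy $\theta_n\to0$, $\sum\theta_n=\infty$ and $\epsilon_n/\theta_n\to0$.

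---

**Algorithm 2.1** (Tan and Li [16])

**Initialization.** Fix $\rho,\chi_1>0$, $\mu\in(0,1)$, $\phi\in(0,2/(1+\mu))$, numbers $\xi_n\ge0$ with $\sum\xi_n<\infty$, and $x_0,x_1\in\mathcal H$. Repeat the following for $n\ge1$.

**Step 1.** Put $v_n=(1-\theta_n)(x_n+\rho_n(x_n-x_{n-1}))$. Here $\rho_n=\min\{\epsilon_n/\|x_n-x_{n-1}\|,\rho\}$, read as $\rho$ when $x_n=x_{n-1}$.

**Step 2.** Put $d_n=P_{\mathcal C}(v_n-\chi_nQv_n)$ and $T_n=\{x\in\mathcal H:\langle v_n-\chi_nQv_n-d_n,x-d_n\rangle\le0\}$.

**Step 3.** Put $x_{n+1}=P_{T_n}(v_n-\phi\chi_nQd_n)$.

**Step 4.** With $b_n=\langle Qv_n-Qd_n,x_{n+1}-d_n\rangle$ and $\Delta_n=\|v_n-d_n\|^2+\|x_{n+1}-d_n\|^2$, put

$$\chi_{n+1}=\begin{cases}\min\{\mu\Delta_n/(2b_n),\ \chi_n+\xi_n\},&b_n>0,\\ \chi_n+\xi_n,&b_n\le0.\end{cases}\tag{2.1}$$

---

The restriction on $\phi$ enters only through the inequality

$$\kappa:=1-|1-\phi|-\phi\mu=\min\{\phi(1-\mu),\ 2-\phi(1+\mu)\}>0.$$

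The next two lemmas supply hypotheses (b) and (a) of Lemma 1.1, in that order.

**Lemma 2.1.** *Let (C1) hold, and let $Q$ be pseudomonotone and sequentially weakly continuous on $\mathcal C$. Let $w_k\in\mathcal H$, $\lambda_k>0$ and $y_k=P_{\mathcal C}(w_k-\lambda_kQw_k)$. If*

$$y_k\rightharpoonup z\quad\text{and}\quad g_k:=\frac{w_k-y_k}{\lambda_k}+Qy_k-Qw_k\to0,$$

*then $z\in\mathcal S$. In particular, $\mathcal S$ has a point of least norm.*

*Proof.* Since $\mathcal C$ is weakly closed, $z\in\mathcal C$. Suppose that $\langle Qz,x-z\rangle<0$ for some $x\in\mathcal C$. By weak continuity we can fix $t\in(0,1)$ so small that $z_t=z+t(x-z)\in\mathcal C$ satisfies $\langle Qz_t,x-z\rangle<0$. Then

$$\langle Qz_t,y_k-z_t\rangle\to-t\langle Qz_t,x-z\rangle>0.$$

For large $k$, pseudomonotonicity and (1.1) give, respectively,

$$\langle Qy_k,y_k-z_t\rangle\ge0\qquad\text{and}\qquad\langle Qy_k,x-y_k\rangle\ge\langle g_k,x-y_k\rangle.$$

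Their sum is $(1-t)\langle Qy_k,x-z\rangle\ge\langle g_k,x-y_k\rangle$. Since $Qy_k\rightharpoonup Qz$, $g_k\to0$ and $\{y_k\}$ is bounded, we get $\langle Qz,x-z\rangle\ge0$, a contradiction.

Taking $w_k=y_k\in\mathcal S$ shows that $\mathcal S$ is sequentially weakly closed. A weak cluster point of a norm-minimizing sequence in $\mathcal S$ is therefore a point of $\mathcal S$ of least norm. □

**Lemma 2.2.** *Let (C1) hold, and let $Q$ be pseudomonotone on $\mathcal C$. Let $d_n$ and $x_{n+1}$ be obtained from $v_n$ by Steps 2 and 3 with any $\chi_n>0$. If $2\chi_nb_n\le\nu\Delta_n$ for some $\nu\ge0$, then*

$$\|x_{n+1}-p\|^2\le\|v_n-p\|^2-(1-|1-\phi|-\phi\nu)\Delta_n\quad\forall p\in\mathcal S.$$

*Proof.* Write $a=v_n-d_n$ and $h=x_{n+1}-d_n$, so that $\Delta_n=\|a\|^2+\|h\|^2$. By (1.1), $p\in\mathcal C\subset T_n$. We have

$$\langle v_n-x_{n+1},x_{n+1}-p\rangle\ \ge\ \phi\chi_n\langle Qd_n,x_{n+1}-p\rangle\ \ge\ \phi\chi_n\langle Qd_n,h\rangle\ \ge\ \phi\big(\langle a,h\rangle-\chi_nb_n\big).$$

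The first inequality is (1.1) for $T_n$. The second holds because pseudomonotonicity gives $\langle Qd_n,d_n-p\rangle\ge0$. The third restates $x_{n+1}\in T_n$, that is, $\langle a,h\rangle\le\chi_n\langle Qv_n,h\rangle$. Consequently,

$$\begin{aligned}\|v_n-p\|^2-\|x_{n+1}-p\|^2&=\|a-h\|^2+2\langle v_n-x_{n+1},x_{n+1}-p\rangle\\&\ge\Delta_n-2(1-\phi)\langle a,h\rangle-\phi\nu\Delta_n.\end{aligned}$$

It remains to use $2|\langle a,h\rangle|\le\Delta_n$. □

We can now prove the main theorem of [16].

**Theorem 2.3.** *Under (C1)–(C3), the set $\mathcal S$ has a unique point $x^\dagger$ of least norm, and the sequence $\{x_n\}$ of Algorithm 2.1 converges strongly to $x^\dagger$.*

*Proof.* Lipschitz continuity gives $2b_n\le L\Delta_n$, so $\chi_n\ge\underline\chi:=\min\{\chi_1,\mu/L\}$ by induction. The positive sequence $\chi_n+\sum_{j\ge n}\xi_j$ is nonincreasing. Hence $\chi_n$ has a positive limit, and $\chi_n/\chi_{n+1}\to1$.

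Let $x^\dagger$ be a point of least norm in $\mathcal S$, as given by Lemma 2.1. We apply Lemma 1.1 with $S=\mathcal S$ and

$$u_n=\frac{(1-\theta_n)\rho_n}{\theta_n}(x_n-x_{n-1}),\qquad r_n=\frac\kappa2\|v_n-d_n\|^2.\tag{2.2}$$

Step 1 gives $v_n=(1-\theta_n)x_n+\theta_nu_n$ and $\|u_n\|\le\epsilon_n/\theta_n\to0$.

By (2.1), $2\chi_{n+1}b_n\le\mu\Delta_n$. So Lemma 2.2 applies with $\nu=\mu\chi_n/\chi_{n+1}$. The coefficient $1-|1-\phi|-\phi\nu$ tends to $\kappa$, which proves (a).

If $v_{n_k}\rightharpoonup z$ and $r_{n_k}\to0$, then $d_{n_k}\rightharpoonup z$. In Lemma 2.1 take $w_k=v_{n_k}$ and $\lambda_k=\chi_{n_k}$. Then $\|g_k\|\le(\underline\chi^{-1}+L)\|v_{n_k}-d_{n_k}\|\to0$, so $z\in\mathcal S$. This proves (b).

Thus $x_n\to x^\dagger$. The argument applies to every point of least norm in $\mathcal S$, so there is only one. □

The second method of [16] places the factor $\phi$ in the first projection.

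---

**Algorithm 2.2** (Tan and Li [16])

Take $\phi\in(1/(2-\mu),1/\mu)$. Run Algorithm 2.1 with $\phi\chi_n$ in place of $\chi_n$ throughout Step 2, and with $\chi_n$ in place of $\phi\chi_n$ in Step 3.

---

**Theorem 2.4.** *Under (C1)–(C3), the sequence $\{x_n\}$ of Algorithm 2.2 converges strongly to the point of least norm in $\mathcal S$.*

*Proof.* Put

$$\phi'=1/\phi,\qquad\mu'=\phi\mu,\qquad\chi_n'=\phi\chi_n,\qquad\xi_n'=\phi\xi_n.$$

After (2.1) is multiplied by $\phi$, Algorithm 2.2 reads exactly as Algorithm 2.1 with the primed parameters. These are admissible, because $\mu'<1$ and $\phi'(1+\mu')=1/\phi+\mu<2$. So Theorem 2.3 applies. □

### 2.2. Uniformly continuous operators

For the two line search methods, the following condition takes the place of (C2).

- **(C4)** $Q$ is pseudomonotone and sequentially weakly continuous on $\mathcal C$, and uniformly continuous on $\mathcal H$.

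---

**Algorithms 2.3 and 2.4** (Tan and Li [16])

Fix $\zeta>0$ and $\ell\in(0,1)$. Run Steps 1–3 of Algorithm 2.1 and of Algorithm 2.2, respectively. Instead of using (2.1), try the values $\chi_n=\zeta,\zeta\ell,\zeta\ell^2,\dots$ in turn. Accept the first one for which the resulting $d_n$ and $x_{n+1}$ satisfy

$$2\chi_nb_n\le\mu\Delta_n.\tag{2.3}$$

---

**Lemma 2.5.** *Under (C1) and (C4), Algorithm 2.3 has the following properties.*

(i) *Every line search ends after finitely many trials.*

(ii) *If $v_{n_k}\rightharpoonup z$ and $v_{n_k}-d_{n_k}\to0$, then $z\in\mathcal S$.*

*Proof.* Suppose that a step $\lambda$ is rejected at a point $w$, and let $y$ and $x^+$ be the trial points from Steps 2 and 3. Then

$$2\lambda\|Qw-Qy\|\,\|x^+-y\|>\mu\big(\|w-y\|^2+\|x^+-y\|^2\big)\ge2\mu\|w-y\|\,\|x^+-y\|.$$

Hence $x^+\ne y$ and

$$\mu\|w-y\|<\lambda\|Qw-Qy\|.\tag{2.4}$$

In the notation of Lemma 2.1, rejected steps thus satisfy $\|g_k\|\le(1+1/\mu)\|Qw_k-Qy_k\|$. That lemma and uniform continuity give the implication

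$$\lambda_k\text{ rejected at }w_k,\quad w_k\rightharpoonup z,\quad w_k-y_k\to0\quad\Longrightarrow\quad z\in\mathcal S.\tag{2.5}$$

(i) Suppose that every $\lambda_k=\zeta\ell^k$ is rejected at $w$. The trial points $y_k$ converge to $P_{\mathcal C}(w)$, so $\{Qy_k\}$ is bounded, and (2.4) gives $y_k\to w$. By (2.5), $w\in\mathcal S$. But then $y_k=w$, which contradicts (2.4).

(ii) We have $d_{n_k}\rightharpoonup z$ and, by uniform continuity, $Qv_{n_k}-Qd_{n_k}\to0$. If $\inf_k\chi_{n_k}>0$, Lemma 2.1 applies directly.

Otherwise, pass to a subsequence with $\zeta>\chi_{n_k}\to0$. Then $\lambda_k=\chi_{n_k}/\ell$ was rejected at $w_k=v_{n_k}$. The sequence $\{Qw_k\}$ is bounded, because $Qd_{n_k}\rightharpoonup Qz$. Since $P_{\mathcal C}$ is nonexpansive, the rejected trial points satisfy

$$\|y_k-d_{n_k}\|\le(\lambda_k-\chi_{n_k})\|Qw_k\|\to0.$$

So $w_k-y_k\to0$, and (2.5) applies. □

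**Theorem 2.6.** *Under (C1), (C3) and (C4), Algorithms 2.3 and 2.4 are well defined, and for each of them $\{x_n\}$ converges strongly to the unique point of least norm in $\mathcal S$.*

*Proof.* Algorithm 2.3 is well defined by Lemma 2.5(i). Take any point $x^\dagger$ of least norm in $\mathcal S$, and apply Lemma 1.1 with the data (2.2). Hypothesis (a) follows from (2.3) and Lemma 2.2 with $\nu=\mu$. Hypothesis (b) is Lemma 2.5(ii). So $x_n\to x^\dagger$, which also shows that $x^\dagger$ is unique.

Algorithm 2.4 is Algorithm 2.3 with $\phi'=1/\phi$, $\mu'=\phi\mu$ and $\zeta'=\phi\zeta$, as one sees on multiplying (2.3) by $\phi$. These parameters are admissible by the proof of Theorem 2.4. □

**Remark 2.7.** Theorems 2.3 and 2.4 contain [16, Theorems 2.5 and 2.9], and Theorem 2.6 contains [16, Theorems 2.15 and 2.16]. The only outside facts used are the basic properties of projections and of weak convergence in Hilbert space.

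**Remark 2.8.** The proof is short for the following reasons.

1. The remainder $s_n$ in (1.2) keeps two negative terms. The single inequality $s_n>\delta$ then gives boundedness, a vanishing residual and a norm below the minimum, all along the same indices. This removes the boundedness induction and the lemmas of [11, 13]. It also removes the estimates of $\|x_{n_k}-v_{n_k}\|$ and $\|x_{n_k+1}-x_{n_k}\|$ made in [16].
2. The point $x^\dagger$ is compared with other solutions only by norm. So neither the convexity of $\mathcal S$ nor the inequality $\langle x^\dagger,x^\dagger-z\rangle\le0$ has to be established.
3. In Lemma 2.1, the term $\langle Qy_k,y_k\rangle$ is the one that need not pass to the weak limit, and it cancels when the two inequalities are added. There is no division by $\|Qy_k\|$, no moving test point, no extraction of a subsequence and no dual problem.
4. Inertia only moves the anchor from $0$ to $u_n$, so it produces no cross terms to estimate. Lemma 2.2 treats $\phi<1$ and $\phi\ge1$ together, and a rescaling makes a second one-step estimate unnecessary.

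**Remark 2.9.** Several ingredients come from earlier work.

- Comparing norms through weak lower semicontinuity is classical in Tikhonov regularization. Cominetti, Peypouquet and Sorin [7] use a continuous-time counterpart of (1.2) without the residual term.
- Placing $-r_n/\theta_n$ in the remainder is a device that we recall from the literature on Halpern-type methods, for instance [20].
- The last paragraph of the proof of Lemma 1.1 is the standard proof of a case of Xu's lemma [19, Lemma 2.5]. Hypothesis (b) is a form of condition (Z) in [1].
- Testing along a segment is Minty's idea [12]; see [2] for its use under generalized monotonicity.
- Lemma 2.2 is the estimate of [16, Lemma 2.2], with a condensed proof. The step size argument follows Liu and Yang [10]. Examining the last rejected step is the usual way to analyze an Armijo rule; compare [5, 15].

What this note adds is the combination of the first two devices in Lemma 1.1, the direct proof of Lemma 2.1, and the reduction of the four algorithms to two.

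## 3. Conclusions

The main theorem of Tan and Li follows from three short lemmas: a one-step estimate, a weak closedness property proved on a segment, and a comparison of norms. A rescaling and one further lemma on the line search give their other three theorems. Their continuity assumptions and parameter ranges are kept, and pseudomonotonicity is needed only on the feasible set. Since the iterations are unchanged, we refer to [16, Section 3] for numerical experiments.
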